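# Necessary and sufficient conditions for the consistency of least squares estimators when the model is misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when least squares over a convex class $\mathcal G$ is consistent for every square-integrable response, and we identify its limit. The sample space and the design are arbitrary, and $\mathcal G$ needs no envelope. Consistency in all misspecified models is equivalent to consistency in one well-specified model, to a local entropy condition, and to a non-shattering condition. The limit is the projection of the regression function onto the closure of $\mathcal G$ *in probability*, which can be larger than the closure in $L^2$. This corrects and sharpens the main theorem of Lim (2020). For multivariate convex regression we also remove the assumption of finite variance: a first moment of the errors is necessary and sufficient for strong consistency. Finally, we prove a maximum principle for convex regression on the cube. It gives convergence rates without a bound on the fitted functions.

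**Keywords and phrases:** Least squares, model misspecification, consistency, convex regression, isotonic regression, heavy tails.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed (iid). Let $P$ be the law of $X$, and put $f_*(x)=\mathbb E(Y\mid X=x)$. A least squares estimator $\hat g_n$ solves

$$\text{minimize }\ \varphi_n(g)\triangleq\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2\qquad\text{subject to } g\in\mathcal G,\tag{1.1}$$

where $\mathcal G$ is a convex subset of $L^2=L^2(P)$ that need not contain $f_*$. The leading examples are the class $\mathcal G_m$ of coordinatewise nondecreasing functions in $L^2$ and the class $\mathcal G_c$ of convex functions in $L^2$.

Let $g_*$ be the projection of $f_*$ onto the $L^2$ closure of $\mathcal G$. The main theorem of Lim [12] asserts that $\hat g_n\to g_*$ in the empirical and population $L^2$ norms, and locally uniformly under an extra Lipschitz condition. It assumes a bounded positive design density on $(0,1)^d$, a constant finite conditional variance, a closed class, and finite covering numbers on interior subcubes. These hypotheses are not necessary. Example 3.1 shows that they are not sufficient either, because the estimator can converge to a different function.

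This paper makes three contributions.

1. Theorem 3.1 gives necessary and sufficient conditions for consistency under all forms of misspecification, assuming only convexity and a separability condition. The limit, both at the sample and at a new point, is the projection of $f_*$ onto the closure of $\mathcal G$ in probability. Corollary 3.1 determines when this limit is $g_*$, and when the convergence holds in any other metric.

2. Theorem 3.2 shows that the convex regression estimator is strongly consistent in every dimension as soon as the errors have a mean. The model may be misspecified, and the data need only be stationary and ergodic. The moment condition cannot be weakened.

3. Lim [12, Section 3] asks whether the convex regression estimator is stochastically bounded near the boundary. Theorem 4.1 shows that for $d\ge2$ it is not, but that some solution is bounded by a power of $\log n$ times $\max_i|Y_i|$. Theorem 4.2 then extends the rates of [12] for bounded convex functions to all of $\mathcal G_c$, up to logarithms, when the design density is also bounded below.

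The closest earlier results are the following.

1. For $f_*\in\mathcal G$, van de Geer [19] gave sufficient entropy conditions. Van de Geer and Wegkamp [21] gave necessary and sufficient ones when the errors are independent of $X$. The equivalence of (a) and (c) in Theorem 3.1 is of their type. The new part is the passage to (d).
2. For classes with an integrable envelope, Talagrand [18] characterized the uniform law of large numbers by a shattering condition, on which our condition (b) is modeled. The classes considered here need not obey a uniform law, even after intersection with an $L^2$ ball.
3. Consistency of multivariate convex regression was proved under finite variance by Seijo and Sen [16] and by Lim and Glynn [13]. The rates for heavy tails in [8] also assume finite variance. For isotonic regression, see [7] for consistency and [4, 5] for rates.
4. Rates for multivariate convex regression are known for bounded classes under random design [6, 12], with lower bounds in [9, 23], and for the unrestricted class on a lattice [9]. Han [4] notes the obstacle posed by the boundary behavior of the unrestricted estimator. Its inconsistency at a boundary point is proved in [3, 11].

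Section 2 fixes notation. Section 3 treats consistency, Section 4 treats rates, and Appendix A contains the proofs.

## 2. Notation and Definitions

Unless stated otherwise, $X$ takes values in an arbitrary measurable space $\mathcal X$. The inner product and seminorm of $L^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$. We write $P_n$ for the sample average, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and seminorm. In these empirical expressions a function is identified with its vector of values at the sample. We put $x^+=\max(x,0)$ and $x^-=(-x)^+$. A *random sign* is uniform on $\{-1,1\}$. The constants $c,C>0$ may change from line to line.

**Metrics and closures.** The $\epsilon$-covering number of a set $\mathcal A$ is $N(\epsilon,\mathcal A,\|\cdot\|_n)$. The pseudo-metric
$$\rho(f,g)=\int (|f-g|\wedge1)\,dP$$
describes convergence in probability. Let $\operatorname{cl}\mathcal G$ be the $L^2$ closure of $\mathcal G$, and let
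$$\bar{\mathcal G}\triangleq\{f\in L^2:\ \rho(g_k,f)\to0\text{ for some }g_1,g_2,\ldots\in\mathcal G\}.$$
Both sets are closed and convex in $L^2$, and $\operatorname{cl}\mathcal G\subset\bar{\mathcal G}$. The projections of $f_*$ onto them are $g_*$ and $\bar g_*$, respectively.

**Fitted values.** Let $K_n\subset\mathbb R^n$ be the closure of $\{(g(X_1),\dots,g(X_n)):g\in\mathcal G\}$. Let $\theta^n$ be the projection of $(Y_1,\dots,Y_n)$ onto $K_n$, and put $\Phi_n=\inf_{\mathcal G}\varphi_n=\|Y-\theta^n\|_n^2$. Since $K_n$ is convex,
$$\|Y-w\|_n^2\ge\Phi_n+\|w-\theta^n\|_n^2\qquad(w\in K_n).\tag{2.1}$$

Given tolerances $\eta_n\ge0$ with $\eta_n\to0$, let $\hat{\mathcal G}_n=\{g\in\mathcal G:\varphi_n(g)\le\Phi_n+\eta_n\}$. By (2.1), $\|g-\theta^n\|_n^2\le\eta_n$ on $\hat{\mathcal G}_n$. In particular, every exact solution of (1.1) has fitted values $\theta^n$. Suprema and maxima over the empty set are zero.

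**Shattering.** We say that $\mathcal G$ *shatters* a pair $u,v\in L^2$ if, almost surely (a.s.) and for all $n$, every vector $w$ with $w_i\in\{u(X_i),v(X_i)\}$ for $i\le n$ belongs to $K_n$.

## 3. Main Theorem on Consistency

We place two conditions on the class.

**C1.** $\mathcal G$ is a nonempty convex subset of $L^2$.

**C2.** There is a countable $\mathcal G_0\subset\mathcal G$ whose members approximate each $g\in\mathcal G$ arbitrarily well on each finite subset of $\mathcal X$.

Condition C2 ensures measurability and does not limit complexity. It holds, for instance, for all continuous functions on $[0,1]^d$. For $\mathcal G_m$, take the rational-valued monotone step functions on dyadic grids. For $\mathcal G_c$, take maxima of finitely many rational affine functions.

**Theorem 3.1.** *Assume C1 and C2, and fix $g_0\in\mathcal G$. The following statements are equivalent.*

*(a) For every $\epsilon>0$,*
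$$\log N\big(\epsilon,\{g\in\mathcal G:\|g-g_0\|_n\le1\},\|\cdot\|_n\big)=o_p(n).$$

*(b) If $\mathcal G$ shatters $u,v\in L^2$, then $u=v$ $P$-a.s.*

*(c) If $Y=g_0(X)+\sigma$, with $\sigma$ a random sign independent of $X$, then $\|\theta^n-g_0\|_n\to0$ in probability.*

*(d) For every law of $(X,Y)$ with $X\sim P$ and $\mathbb EY^2<\infty$, and all tolerances $\eta_n\to0$,*
$$\|\theta^n-\bar g_*\|_n\to0\quad\text{a.s. and in mean square},\tag{3.1}$$
$$\sup_{g\in\hat{\mathcal G}_n}\rho(g,\bar g_*)\to0\quad\text{a.s.}\tag{3.2}$$

**Corollary 3.1.** *Assume C1 and C2.*

*(i) We have $\|\theta^n-g_*\|_n\to0$ a.s. for every square-integrable $Y$ if and only if (a) holds and $\bar{\mathcal G}=\operatorname{cl}\mathcal G$.*

*(ii) Assume (a). Let $f\in\bar{\mathcal G}$, and let $D$ be any $[0,\infty]$-valued pseudo-metric on $L^2$. Then $\sup_{g\in\hat{\mathcal G}_n}D(g,f)\to0$ a.s., for all tolerances and all square-integrable $Y$ with $\bar g_*=f$, if and only if*
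$$g_k\in\mathcal G,\ \rho(g_k,f)\to0\quad\Longrightarrow\quad D(g_k,f)\to0.$$

Part (i) concerns the first conclusion of [12, Theorem 3.1]. Part (ii) covers the other two, with $D$ the $L^2$ distance or the uniform distance on a compact set.

**Corollary 3.2.** *Let $\mathcal G=\mathcal G_m$, and let $P$ be any Borel law on $(0,1)^d$. Then $\bar{\mathcal G}=\operatorname{cl}\mathcal G$, and (a)–(d) hold if and only if*
$$\mathbb P(X_1\in A,\ X_2\in A,\ X_1\le X_2)>0\quad\text{whenever }P(A)>0.\tag{3.3}$$
*Every $P$ with a density satisfies (3.3). Under (3.3) and $\mathbb EY^2<\infty$, the solution*
$$\hat g_n(x)=\max\{(\theta_i^n)^+:X_i\le x\}-\max\{(\theta_i^n)^-:X_i\ge x\}\tag{3.4}$$
*satisfies $\mathbb E\|\hat g_n-g_*\|^2\to0$.*

**Corollary 3.3.** *Let $\mathcal G=\mathcal G_c$, and let $P$ have any density on $(0,1)^d$. Then $\bar{\mathcal G}=\operatorname{cl}\mathcal G$, and (a)–(d) hold.*

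**Example 3.1.** Let $P$ be uniform on $(0,1)$, let $Y\equiv1$, and let
$$\mathcal G=\{g\in\mathcal G_m:\mathbb Eg(X)=0\}.$$
This class is closed and convex. Since $\|g-1\|^2=1+\|g\|^2$ on $\mathcal G$, we have $g_*=0$.

One solution of (1.1) equals $1$ from $\min_iX_i$ onward and a suitable negative constant before it. Every solution equals $1$ on $[\min_iX_i,\max_iX_i]$. The entropy and Lipschitz hypotheses of [12, Theorem 3.1] therefore hold, but all three of its conclusions fail. The gap lies in Steps 3 and 9 of its proof, which interchange the limits in $n$ and in the truncation level.

Here $\bar{\mathcal G}=\mathcal G_m$, because the mean of a bounded monotone function can be corrected near an endpoint. Thus $\bar g_*=1$, in agreement with Theorem 3.1.

**Remark 3.1.** For $\mathcal G_m$ and $\mathcal G_c$, convergence in $L^2$ requires a choice of solution, such as (3.4). Adding a large multiple of $(x_1-\max_iX_{i1})^+$ to a solution produces another solution.

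We close this section by removing the second moment of the errors in convex regression. We keep the assumption $f_*\in L^2$, which is what defines $g_*$.

**Theorem 3.2.** *Let $\mathcal X\subset\mathbb R^d$ be bounded, open and convex, and let $\mathcal G=\mathcal G_c$. Suppose that $P$ gives positive mass to every nonempty open subset of $\mathcal X$. Let $(X_i,Y_i)_{i\ge1}$ be stationary and ergodic, with $\mathbb E|Y|<\infty$ and $f_*\in L^2$. Then a.s., for every sequence of solutions $\hat g_n$ and every compact $S\subset\mathcal X$,*
$$\sup_{x\in S}|\hat g_n(x)-g_*(x)|\to0\qquad\text{and}\qquad P_n|\hat g_n-g_*|\to0.$$
*Conversely, if the data are iid and $P_n|\hat g_n-g|\to0$ a.s. for some $g\in L^1(P)$, then $\mathbb E|Y|<\infty$.*

## 4. Convergence Rates

In this section the data are iid, $\mathcal X=(0,1)^d$ and $\mathcal G=\mathcal G_c$. Put $\kappa=2d^2+3d+2$. We use two further assumptions.

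**D1.** $P$ has a density bounded above and away from zero.

**D2.** $\mathbb E\exp(\Gamma|Y|)<\infty$ for some $\Gamma>0$.

**Theorem 4.1.** *Assume D1.*

*(i) With probability tending to one, the design has the following property. For all responses $(Y_1,\dots,Y_n)\in\mathbb R^n$, problem (1.1) has a solution with*
$$\sup_{x\in(0,1)^d}|\hat g_n(x)|\le(\log n)^\kappa\max_i|Y_i|.$$

*(ii) Let $d\ge2$ and let $f_*$ be bounded below. If $Y-f_*(X)$ is independent of $X$ and unbounded above, then $\max_i\theta_i^n\to\infty$ in probability.*

**Theorem 4.2.** *Assume D1 and D2. Let $\hat g_n$ be a solution of (1.1) with the smallest supremum norm. Then*
$$\|\hat g_n-g_*\|^2=\mathcal O_p\big(b_n(\log n)^{2\kappa+2}\big),\qquad b_n=\begin{cases}n^{-4/(4+d)},&d<4,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d>4.\end{cases}$$

Such a solution exists because the convex functions obeying a common bound form a compact set under locally uniform convergence.

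**Remark 4.1 (Comparison with Existing Works).** The rate $b_n$ is obtained in [12, Corollary 4.2] for bounded $f_*$, with the estimator restricted by a prescribed bound. Theorem 4.2 needs neither restriction, and its target is the projection onto all of $\mathcal G_c$. The power of $n$ is minimax optimal for $d\le4$ [6]. For $d\ge5$ it is the worst-case power of the bounded estimator [9, 23]. We do not claim that the logarithmic factors are sharp.

## Appendix A: Proofs

### Proof of Theorem 3.1

Call a pair $(X,V)$ with $X\sim P$ and $\mathbb EV^2<\infty$ *attainable* if iid copies of it satisfy $(V_1,\dots,V_n)\in K_n$ a.s. for all $n$. Call $f\in L^2$ attainable if $(X,f(X))$ is. Every $f\in\bar{\mathcal G}$ is attainable, being an a.s. limit of members of $\mathcal G$. The main work, in Steps 4 and 5, is the converse under (b).

**Step 1:** Let $\mathbb EY^2<\infty$ and $Z_i=(X_i,Y_i)$. We find $\psi=\psi(X,Y)$ such that $(X,\psi)$ is attainable and
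$$\mathbb E(\theta_1^n-\psi(Z_1))^2\to0,\qquad\|\theta^n-\psi\|_n\to0\ \text{ a.s.},\tag{A.1}$$
$$\mathbb E(Y-\psi)^2=\lim_n\mathbb E\Phi_n\le\mathbb E(Y-f(X))^2\quad\text{for all attainable }f.\tag{A.2}$$

Put $a_n=\mathbb E\Phi_n=\mathbb E(Y_1-\theta_1^n)^2$. Then $a_n\le\mathbb E(Y-f(X))^2$ for every attainable $f$. For $m\ge n$, the first $n$ coordinates of $\theta^m$ form a vector in $K_n$. Taking expectations in (2.1) and using exchangeability gives
$$\mathbb E(\theta_1^m-\theta_1^n)^2\le a_m-a_n.$$
Hence $a_n$ increases to a finite limit $a$, and $\theta_1^n$ converges in mean square.

Let $\theta'$ be the fitted value at $Z_1$ computed from $Z_1,Z_{n+1},\dots,Z_{2n-1}$. Both $\theta'$ and $\theta_1^n$ have mean squared distance at most $a-a_n$ from $\theta_1^{2n-1}$. They are conditionally iid given $Z_1$, so $\mathbb E\operatorname{Var}(\theta_1^n\mid Z_1)\to0$. The limit of $\theta_1^n$ therefore has the form $\psi(Z_1)$, and (A.2) holds.

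By symmetry, $\theta_i^m\to\psi(Z_i)$ in mean square for each $i$. Since $K_n$ is closed, $(X,\psi)$ is attainable.

The minimal sum of squares $n\Phi_n$ is at least the sum of the corresponding minima over disjoint blocks of length $k$. The strong law gives $\liminf_n\Phi_n\ge a_k$ a.s. for every $k$. By (2.1),
$$\|\theta^n-\psi\|_n^2\le P_n(Y-\psi)^2-\Phi_n,$$
and the right side tends to zero a.s. This proves (A.1).

**Step 2:** Under (b), if $(X,V)$ is attainable, then $V$ is a function of $X$.

Let $h=(\tanh V-\mathbb E(\tanh V\mid X))/2$. Draw $\sigma\in\{-1,1\}$ with $\mathbb E(\sigma\mid X,V)=h$. Since $\mathbb E(h\mid X)=0$, $\sigma$ is a random sign independent of $X$. Put
$$u(X)=\mathbb E(V\mid X,\sigma=-1),\qquad v(X)=\mathbb E(V\mid X,\sigma=1).$$
The conditional mean of $(V_1,\dots,V_n)$ given $(X_i,\sigma_i)_{i\le n}$ lies in the closed convex set $K_n$. Each sign pattern has probability $2^{-n}$ given the design, so $\mathcal G$ shatters $u,v$. By (b), $u=v$, and so
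$$0=\mathbb E\sigma V=\tfrac12\,\mathbb E\operatorname{Cov}(\tanh V,V\mid X).$$
As $\tanh$ is strictly increasing, $V$ is degenerate given $X$.

**Step 3:** We prove that (a), (b) and (c) are equivalent.

Assume (b). Let $f$ be attainable, and take $Y=f(X)+\xi$, where $\xi$ is independent of $X$ with mean zero and variance one. By Step 2, $\psi$ is a function of $X$, so $\mathbb E(Y-\psi)^2\ge1$. By (A.2), $a_n\to1$.

For $w\in K_n-f$ and $0<s\le1$, convexity gives $\Phi_n\le\|\xi-sw\|_n^2$. Therefore, for every $L>0$,
$$R_n(L)\triangleq\mathbb E\sup_{w\in K_n-f,\ \|w\|_n\le L}\langle\xi,w\rangle_n\le\frac{1-a_n}{2s}+\frac{sL^2}2.$$
Letting $n\to\infty$ and then $s\to0$ yields
$$R_n(L)\to0.\tag{A.3}$$
Now take $\xi$ Gaussian, $f=g_0$ and $L=1$, and let $N$ be the covering number in (a). Given the design, Sudakov's inequality [10] bounds $\epsilon(\log N/n)^{1/2}$ by a constant times the conditional mean of the supremum. Thus (a) holds.

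Assume (a), and let $Y=g_0(X)+\sigma$. The vector $w=\theta^n-g_0$ satisfies $\|w\|_n^2\le\langle\sigma,w\rangle_n$, so $\|w\|_n\le1$. By convexity, $\theta^n$ lies in the closure of the set covered in (a). An $\epsilon$-net and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E(\|w\|_n^2\mid X_1,\dots,X_n)\le1\wedge\big(\epsilon+(2\log N/n)^{1/2}\big).$$
Thus (c) holds.

Assume (c), so that $\Phi_n\to1$ in probability in that model. Let $\mathcal G$ shatter $u,v$. Replacing them by their minimum and maximum, we may assume $u\le v$. Set $w_i=v(X_i)$ if $\sigma_i=1$, and $w_i=u(X_i)$ otherwise. For $0<s\le1$,
$$\Phi_n\le\|\sigma-s(w-g_0)\|_n^2\to1-s\,\mathbb E(v-u)(X)+s^2\,\mathbb E(w_1-g_0(X_1))^2.$$
Taking $s$ small forces $u=v$ a.s., which is (b).

**Step 4:** For Steps 4 and 5, assume (b) and fix an attainable $f$. Define
$$\mathcal F_m=\{g\in\mathcal G_0:|g-f|(X_i)<1/m\text{ for }i\le m\},\qquad W_m(x)=\sup_{g\in\mathcal F_m}|g-f|(x).$$
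The sets $\mathcal F_m$ decrease and are a.s. nonempty. We show that $W_m$ can stand in for the missing envelope:
$$\mathbb E\,P\{x:W_m(x)>L\}\to0\quad\text{as }m,L\to\infty.\tag{A.4}$$

For fixed $x$, consider the event that $\sup_{g\in\mathcal F_m}(g-f)(x)=\infty$ for all $m$. It is invariant under finite permutations of the sample, so by the Hewitt–Savage law its probability is zero or one. Let $A^+$ be the measurable set of $x$ for which this probability is one.

Fix $i\le k$, and apply this definition to $x=X_i$ and the sample $(X_j)_{j\ne i}$. Almost surely on $\{X_i\in A^+\}$, the set $K_k-f$ contains vectors whose $i$th coordinate is arbitrarily large and whose other coordinates lie in $[-1,1]$. This set is closed and convex and contains $0$. It therefore contains the ray spanned by the $i$th unit vector, and hence every sum of such unit vectors.

Thus $\mathcal G$ shatters $f$ and $f+1_{A^+}$, and (b) gives $P(A^+)=0$. The same argument applies to $f-g$. So for almost every pair of $x$ and sample, $W_m(x)<\infty$ for some $m$. This implies (A.4).

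**Step 5:** We show that
$$\Delta_m\triangleq\sup_{g\in\mathcal F_m}\rho(g,f)\to0\quad\text{a.s.}\tag{A.5}$$

Fix $m$ and $L\ge1$, and let $A=\{W_m\le L\}$. This set depends only on $X_1,\dots,X_m$. Enumerate $\mathcal G_0$, and let $g$ be the first member of $\mathcal F_{m+n}$ with $\rho(g,f)\ge\Delta_{m+n}/2$.

We use a ghost sample, but only inside $A$. For $m<i\le m+n$, draw $X_i'\sim P$ and a random sign $\sigma_i$, all independently of each other and of the sample. Set
$$X_i''=\begin{cases}X_i',&\text{if }\sigma_i=1\text{ and }X_i,X_i'\in A,\\X_i,&\text{otherwise.}\end{cases}$$
Swapping the two coordinates on $A\times A$ preserves $P\otimes P$. Hence, given $X_1,\dots,X_m$ and the signs, the $X_i''$ are iid with law $P$.

Put $w_i=(g-f)(X_i'')$. Then $|w_i|\le L$, because either $X_i''\in A$ or $X_i''=X_i$. For bounded $T\subset\mathbb R^n$, the contraction principle [10, proof of Theorem 4.12] gives
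$$\mathbb E\sup_{t\in T}\sum_i\sigma_i|t_i|\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i.$$
Apply it conditionally on the $X_i''$. With $R_n$ defined using random signs, we obtain
$$\mathbb E\,\frac1n\sum_i\sigma_i|w_i|\le R_n(L).$$

If $\sigma_i=-1$, then $|w_i|\le1/n$. If $\sigma_i=1$, then
$$|w_i|\ge\big(|g-f|(X_i')\wedge1\big)-1\{X_i\notin A\}-1\{X_i'\notin A\}.$$
The signs and the $X_i'$ are independent of the original sample, which determines $g$. Consequently,
$$\tfrac14\mathbb E\Delta_{m+n}\le R_n(L)+\mathbb EP(A^c)+1/n.$$
Let $n\to\infty$ using (A.3), and then let $m,L\to\infty$ using (A.4). Since $\Delta_m$ decreases, (A.5) follows. In particular, $f\in\bar{\mathcal G}$.

We also note that $\Delta_m$ is unchanged if $\mathcal G$ replaces $\mathcal G_0$ in the definition of $\mathcal F_m$. Let $h\in\mathcal G$, and fix one sequence $(x_i)$ along which (A.5) holds with $h$ in place of $f$. Given a finite set $S$, C2 provides $h_k\in\mathcal G_0$ with $|h_k-h|<1/k$ on $S\cup\{x_1,\dots,x_k\}$. Then $h_k\to h$ both on $S$ and in $\rho$. Taking $S=\{X_1,\dots,X_m\}$ proves the assertion.

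**Step 6:** We prove that (b) implies (d).

By Step 2, $\psi$ is an attainable function of $X$. By Step 5, the attainable functions are exactly the members of $\bar{\mathcal G}$. So (A.2) gives $\psi=\bar g_*(X)$, and (A.1) gives (3.1).

Take $f=\bar g_*$ in Step 5. Given $\gamma>0$, choose $m$ with $\mathbb P(\Delta_m\le\gamma)>1/2$. Split the sample into consecutive blocks of length $m$, and compute $\Delta_m$ from each block. Almost surely, for large $n$, at least $n/(3m)$ blocks have $\Delta_m\le\gamma$.

If $g\in\mathcal G$ and $\rho(g,\bar g_*)>\gamma$, then each such block contains a point where $|g-\bar g_*|\ge1/m$. Hence $\|g-\bar g_*\|_n^2\ge1/(3m^3)$. By (2.1) and (3.1), for large $n$ no such $g$ belongs to $\hat{\mathcal G}_n$. This proves (3.2).

Finally, (c) is a special case of (d). □

### Proof of Corollary 3.1

Sufficiency in both parts follows from (d).

For necessity in (i), the assumed convergence includes (c), and so gives (a) and (d). Taking $Y=f(X)$ with $f\in\bar{\mathcal G}$ then gives $f=\bar g_*=g_*$ a.s., so $f\in\operatorname{cl}\mathcal G$.

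For necessity in (ii), suppose that $\rho(g_k,f)\to0$ while $\inf_kD(g_k,f)>0$. Take $Y=f(X)$ and $\eta_n=1/n$. Choose $k(n)$ with $\mathbb P(\|g_{k(n)}-f\|_n^2>1/n)\le2^{-n}$. Then a.s. $g_{k(n)}\in\hat{\mathcal G}_n$ for all large $n$, so the convergence fails. □

### Proof of Corollary 3.2

**Step 1:** We identify the closure. If $g_k\in\mathcal G_m$ and $\rho(g_k,f)\to0$, then the truncations of $g_k$ to $[-t,t]$ are monotone and converge in $L^2$ to the truncation of $f$. Letting $t\to\infty$ gives $\bar{\mathcal G}=\operatorname{cl}\mathcal G$.

**Step 2:** We show that (b) is equivalent to (3.3). Assume (3.3), and let $u\le v$ differ with positive probability. For some rational $a$, the set $A=\{u<a<v\}$ has positive mass. If $X_1\le X_2$ both lie in $A$, then $(v(X_1),u(X_2))\notin K_2$. So (b) holds.

If (3.3) fails for $A$, put
$$u(x)=1\{\mathbb P(X\in A,\ X\le x)>0\},\qquad v=\max(u,1_A).$$
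By Fubini's theorem, $u=0$ a.s. on $A$. Also, a.s., $X_i\le X_j$ with $i\ne j$ implies $v(X_i)\le u(X_j)$. So $\mathcal G_m$ shatters $u,v$, and (b) fails.

If $P$ has a density $\tau$, take a small cube around a Lebesgue density point of $A\cap\{\tau>0\}$. Its lowest and highest subcubes of half the side length both meet $A$ in positive mass. This gives (3.3).

**Step 3:** We prove convergence in $L^2$. The function (3.4) is monotone and takes the values $\theta_i^n$ at the sample. By the max–min formula [14], $\theta_i^n$ is the maximum over upper sets $U\ni X_i$ of the minimum over lower sets $V\ni X_i$ of the average response in $U\cap V$.

Let $\tilde\theta^n$ be the fit to the responses $Y_i^+$. Adding one observation reduces each nonempty average of these responses by a factor of at most two. Thus, if $X_i\le X_{n+1}$,
$$(\theta_i^n)^+\le\tilde\theta_i^n\le2\tilde\theta_i^{n+1}\le2\tilde\theta_{n+1}^{n+1}.$$
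By (A.1) and exchangeability, the squares of the last variable are uniformly integrable. The second term of (3.4) is treated symmetrically. Hence $(\hat g_n-g_*)^2(X_{n+1})$ is uniformly integrable. It tends to zero in probability by (3.2), and therefore in mean. □

### Proof of Corollary 3.3

Let $u\le v$, and suppose that $A=\{u<a<v\}$ has positive mass. By the Lebesgue density theorem, with positive probability $X_1,\dots,X_{d+2}$ lie in $A$ and $X_1$ lies in the convex hull of the others. The vector $(v(X_1),u(X_2),\dots,u(X_{d+2}))$ is then outside $K_{d+2}$. So (b) holds.

Next let $g_k\in\mathcal G_c$ converge to $f\in L^2$ on a set $E$ with $P(E)=1$. Let $U$ be the interior of the convex hull of $E$. Boundaries of convex sets are Lebesgue null, so $P(U)=1$. On $U$, the function $\limsup_kg_k$ is convex, is less than $+\infty$, and is finite somewhere. It is therefore finite throughout $U$. It is an increasing limit on $U$ of maxima of finitely many affine functions, and these converge to $f$ in $L^2$ by dominated convergence. □

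### Proof of Theorem 3.2

We use two standard facts [15, Theorems 10.8 and 10.9]. Convex functions that converge on a dense subset of $\mathcal X$ converge locally uniformly. A locally uniformly bounded sequence of convex functions has a locally uniformly convergent subsequence. The first fact shows that $\mathcal G_c$ is closed in $L^2$, and we take for $g_*$ its unique convex version.

By the ergodic theorem, a.s. the measures $P_n$ and $Y^\pm P_n$ converge weakly on $\mathcal X$ to their expectations, and in particular are tight. We work on this event, and require also that $P_n(g_*-t)^+\to\mathbb E(g_*(X)-t)^+$ for all integers $t$. All bounds below hold for large $n$, uniformly over the solutions.

**Step 1:** We derive a truncated optimality condition, in the spirit of the $L^1$ theory of elliptic equations [1].

A solution $g$ satisfies $P_n(Y-g)(\tilde g-g)\le0$ for all $\tilde g\in\mathcal G_c$. The choices $\tilde g=g\pm1$ and $\tilde g=\max(h,g-t)$ give
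$$P_ng=P_nY,\qquad P_n(Y-g)\big((g-h)\wedge t\big)\ge0\quad(h\in\mathcal G_c,\ t\ge0).\tag{A.6}$$

**Step 2:** For each compact $S\subset\mathcal X$ there is $C_S$ such that
$$\sup_S|g|\le C_SP_n|g|\quad\text{for all convex }g.\tag{A.7}$$

Given $x\in\mathcal X$, choose $d+1$ small balls in $\mathcal X$ such that any selection of one point from each spans a simplex containing a fixed ball $B(x,3r)$. These balls and $B(x,r)$ have empirical mass bounded below. Each therefore contains a sample point where $|g|\le CP_n|g|$.

Convexity now bounds $g$ above on $B(x,3r)$. If $x'$ is the point selected in $B(x,r)$, then $g(y)\ge2g(x')-g(2x'-y)$ bounds $g$ below on $B(x,r)$. A finite cover of $S$ gives (A.7).

**Step 3:** We bound the fitted values from below.

Let $g$ be a solution, let $m=\max_ig(X_i)^-$, and let $\mu=\mathbb E|Y|+1$. With $h=0$ and $t=0$, (A.6) gives
$$P_n(g^-)^2\le m\mu,\qquad P_n|g|\le\mu+2m.\tag{A.8}$$
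Suppose that $m\ge\mu$, and fix a closed ball $B\subset\mathcal X$. By (A.7), $g\le C_1m$ on $B$ for a constant $C_1$. Take a sample point $x_0$ with $g(x_0)=-m$, and put $\lambda=1/(2C_1+2)$. By convexity, $g\le-m/2$ on the ball $(1-\lambda)x_0+\lambda B\subset\mathcal X$.

The radius of this ball is fixed and $\mathcal X$ is bounded, so it contains one of finitely many fixed balls in $\mathcal X$. Its empirical mass is thus at least some $c>0$. Now (A.8) gives $cm^2/4\le m\mu$. Hence $m$ and $P_n|g|$ are bounded.

**Step 4:** We identify the limit.

By Steps 2 and 3, every subsequence of $(\hat g_n)$ has a further subsequence converging locally uniformly to a convex function $g_\infty$. This function is bounded below, because the sample is dense. Fix a bounded convex $h$ and $t>0$, and put
$$w_n=(\hat g_n-h)\wedge t,\qquad w=(g_\infty-h)\wedge t.$$
Along the subsequence, the $w_n$ are uniformly bounded at the sample points and converge locally uniformly to the bounded continuous function $w$. Weak convergence and tightness give
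$$P_nw_n^2\to\|w\|^2,\qquad P_n(Y-h)w_n\to(f_*-h,w).$$
Since $(\hat g_n-h)w_n=w_n^2+t(\hat g_n-h-t)^+$, (A.6) yields
$$\|w\|^2+t\limsup_nP_n(\hat g_n-h-t)^+\le(f_*-h,w).\tag{A.9}$$

In particular, $\|w\|\le\|f_*-h\|$. Letting $t\to\infty$ shows that $g_\infty\in L^2$ and
$$\|g_\infty-h\|^2\le(f_*-h,g_\infty-h).$$
Let $h\to g_*$ in $L^2$ through maxima of finitely many affine functions. The right side tends to $(f_*-g_*,g_\infty-g_*)\le0$, so $g_\infty=g_*$. This proves locally uniform convergence of the whole sequence.

With $h=0$, (A.9) gives $\limsup_nP_n(\hat g_n-t)^+\le\|f_*\|^2/(4t)$. Also $P_n|\hat g_n\wedge t-g_*\wedge t|\to0$. Letting $t\to\infty$ through the integers proves $P_n|\hat g_n-g_*|\to0$.

For the converse, $P_nY=P_n\hat g_n$ converges a.s. to a finite limit. For iid data this forces $\mathbb E|Y|<\infty$. □

### Proof of Theorem 4.1

Write $L=\log n$. For a set $B$, let $|B|$ be its volume and $\#B$ the number of design points in it. By D1 and the Vapnik–Chervonenkis inequalities for relative deviations [22], with probability tending to one all axis-parallel boxes $B\subset[0,1]^d$ satisfy
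$$n|B|\le C(\#B+L),\qquad\#B\le C(n|B|+L).\tag{A.10}$$
For part (i) we work on this event. After shifting and scaling the responses, it suffices to treat $Y_i\in[0,1]$ and to find a solution bounded by $CL^{\kappa-1/2}$. Write $\theta=\theta^n$. Then $\theta_i\ge0$, since otherwise the positive part of a solution would have smaller loss.

**Step 1:** Let $\mathcal R$ consist of the closed boxes in $[0,1]^d$ that are anchored at a corner and have side lengths in $\{2^{-k}:0\le k\le\lceil\log_2n\rceil\}$. There are at most $CL^d$ of them. Let $\ell$ be affine on $[0,1]^d$ with maximum $T>0$. We show that some $R\in\mathcal R$ contains $\{\ell\ge0\}$ and satisfies
$$n|R|\le C\lambda^{-d}\big(\#\{\ell>(1-\lambda)T\}+L\big)\qquad(0<\lambda\le1).\tag{A.11}$$

After reflections, $\ell(x)=T-\sum_j\alpha_jx_j$ with $\alpha_j\ge0$. Put $\beta_j=1\wedge(T/\alpha_j)$. Then
$$\{\ell\ge0\}\subset\prod_j[0,\beta_j],\qquad\{\ell>(1-\lambda)T\}\supset\prod_j[0,\lambda\beta_j/d).$$
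Rounding the $\beta_j$ up gives $R\in\mathcal R$ with $|R|\le2^d\prod_j\beta_j+1/n$. Now (A.10) gives (A.11).

**Step 2:** We prove that $\max_i\theta_i\le H\triangleq CL^{d+3/2}$, by a level-set iteration of the De Giorgi–Stampacchia kind [17].

Choose affine $\ell_i$ with $\ell_i(X_i)=\theta_i$ and $\ell_i(X_j)\le\theta_j$ for all $j$. Let $M(t)$ be the number of indices with $\theta_i>t$. For $t\ge s\ge1$, define
$$I_t=\{i:\max_j\ell_i(X_j)>t\},\qquad g_t=\max\big(0,\max_{i\notin I_t}\ell_i\big).$$
The function $g_t$ is convex. It satisfies $0\le g_t(X_i)\le\theta_i\wedge t$ for all $i$, and $g_t(X_i)=\theta_i$ for $i\notin I_t$. Optimality of $\theta$ gives
$$\sum_{i\in I_t}(\theta_i-Y_i)(\theta_i-g_t(X_i))\le0.$$
A term can be negative only if $\theta_i<1$, and it is then at least $-1$. Each $i$ with $\theta_i>t+s$ belongs to $I_t$ and contributes at least $s^2$. So $I_t$ has at least $s^2M(t+s)$ elements.

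For $i\in I_t$, apply Step 1 to $\ell_i$ with $\lambda=s/t$. Here $T>t$, so every design point counted in (A.11) has fitted value above $t-s$. Also $M(t-s)\ge1$. By (A.10) and (A.11), $X_i$ lies in a box $R\in\mathcal R$ with $\#R\le C(t/s)^dL\,M(t-s)$. Summing over such boxes gives
$$s^2M(t+s)\le CL^{d+1}(t/s)^dM(t-s).$$

Take $t=(2k+1)s$ for $0\le k\le\lfloor L\rfloor$, with $s$ a large constant times $L^{d+1/2}$. Then $M((2k+2)s)\le e^{-1}M(2ks)$. Since $M(0)\le n$, we obtain $M(2(\lfloor L\rfloor+1)s)<1$, as required.

**Step 3:** We extend the fit to the whole cube.

Put $\zeta=L^{-2d(d+1)}$. A simplex spanned by $d+1$ independent uniform points in the unit cube has volume at most $\zeta$ with probability at most $C\zeta^{1/d}$, because one of its $d$ successive heights must then be at most $(d!\zeta)^{1/d}$.

Apply this by affine invariance and D1 to each $R\in\mathcal R$ with $n|R|\le CL$. Outside an event of probability $CL^dL^{d+1}\zeta^{1/d}=C/L$, any $d+1$ design points in such a box span a volume greater than $\zeta|R|$.

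The lower convex envelope of the points $(X_i,\theta_i)$ is the maximum of finitely many affine functions $\ell$. Each is at most $\theta_i$ at every $X_i$, with equality at $d+1$ affinely independent design points.

Suppose that such an $\ell$ has maximum $T\ge2H$ on the closed cube. Then $\#\{\ell>T/2\}=0$. Step 1 gives a box $R$ with $n|R|\le CL$ that contains the $d+1$ contact points and a maximizer of $\ell$. The barycentric coordinates of this maximizer are ratios of volumes of simplices in $R$, so they are at most $1/\zeta$ in absolute value. Hence
$$T\le(d+1)H/\zeta\le CL^{\kappa-1/2}.$$
The maximum of zero and these affine functions is the required solution. This proves (i).

**Step 4:** We prove (ii).

If $X_i$ is a vertex of the convex hull of the design, some convex function is positive at $X_i$ and zero at the other design points. Optimality then gives $\theta_i\ge Y_i$. As the errors are independent of the design and unbounded above, it suffices to show that the number of vertices tends to infinity in probability.

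Fix $k$. For $w=n^{j/(4k)}$ with $1\le j\le k$, the design point minimizing $wx_1+x_2/w$ is a.s. unique, and so is a vertex. For large $n$, the minimum exceeds $K/\sqrt n$ with probability at most $e^{-cK^2}$. The probability that some design point has $wx_1\le\delta/\sqrt n$ and $x_2/w\le K/\sqrt n$ is at most $C\delta K$. The first coordinate of the minimizer therefore has exact order $1/(w\sqrt n)$ in probability. So the $k$ minimizers are distinct with probability tending to one. □

### Proof of Theorem 4.2

Let $\mathcal G_{c,B}=\{g\in\mathcal G_c:|g|\le B\}$, and let $h_B$ be the projection of $f_*$ onto it. Bounded convex functions are dense in $\mathcal G_c$, so $h_B\to g_*$ in $L^2$ as $B\to\infty$.

**Step 1:** We record the known bound for the bounded class, uniformly over all responses with $|Y|\le1$. With probability tending to one, every minimizer $g$ of $\varphi_n$ over $\mathcal G_{c,1}$ satisfies $\|g-h_1\|^2\le Cb_n$.

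Put $q_g=(Y-g)^2-(Y-h_1)^2$, so that $\mathbb Eq_g\ge\|g-h_1\|^2$. If a minimizer is at distance greater than $r$ from $h_1$, convexity provides $g'\in\mathcal G_{c,1}$ with $\|g'-h_1\|=r$ and $P_nq_{g'}\le0$. Then
$$\sup_{g\in\mathcal G_{c,1},\ \|g-h_1\|\le r}|P_nq_g-\mathbb Eq_g|\ge r^2.\tag{A.12}$$

The $L^2$ bracketing entropy of $\mathcal G_{c,1}$ at scale $u$ is at most $Cu^{-d/2}$ [2, Theorem 1.1]. Since $|q_g-q_{g'}|\le4|g-g'|$, the same holds for the uniformly bounded class in (A.12), whose members have $L^2$ norm at most $4r$. By the bracketing inequality [20, Theorem 5.11], (A.12) has probability at most $Ce^{-cnr^2}$, provided that $r\le1$ and
$$\sqrt n\,r^2\ge C\Big(r+\int_{cr^2}^{Cr}u^{-d/4}\,du\Big).$$
These conditions hold for large $n$ when $r^2$ is a large multiple of $b_n$.

**Step 2:** We remove the bound.

By D2, there is a constant $A$ such that $Y'=Y1\{|Y|\le A\log n\}$ satisfies $n\mathbb P(Y\ne Y')\to0$ and $\mathbb E(Y-Y')^2\le n^{-2}$ for large $n$. Put $B_n=A(\log n)^{\kappa+1}$.

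By Theorem 4.1, with probability tending to one $\hat g_n$ minimizes the empirical loss for $Y'$ over both $\mathcal G_{c,B_n}$ and $\mathcal G_{c,B_{2n}}$. Apply Step 1 to $Y'/B$. Since projections are nonexpansive, with probability tending to one
$$\|\hat g_n-h_B\|\le CB\sqrt{b_n}+1/n\qquad\text{for }B\in\{B_n,B_{2n}\}.$$

The functions $h_B$ are nonrandom, so $\|h_{B_n}-h_{B_{2n}}\|\le CB_n\sqrt{b_n}$ for all large $n$. Summing this bound over $n,2n,4n,\dots$ gives $\|h_{B_n}-g_*\|\le CB_n\sqrt{b_n}$. Therefore $\|\hat g_n-g_*\|\le CB_n\sqrt{b_n}$ with probability tending to one. □
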